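\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\signSGD}{\textsc{signSGD}}
\newcommand{\medianSGD}{\textsc{medianSGD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{Noisy Medians of Heterogeneous Data:\\ A Short Proof that the Median Approaches the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Distributed algorithms that aggregate gradients by a median can fail when the workers hold heterogeneous data. Chen, Chen, Sun, Wu and Hong showed that noise repairs them. Their main theorem concerns $2n+1$ arbitrary numbers perturbed by independent symmetric noise of scale $b$. It says that the expected median is within $O(1/b)$ of the mean of the numbers, that its variance is $O(b^2)$, and that its density is within $O(1/b^2)$ in $L^1$ of a symmetric one. Their proof expands the combinatorial formula for the density of an order statistic.

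We give a one-page proof of the whole theorem without this expansion. It uses two facts: the median ignores the order of its arguments, and a small translation changes a product density little in $L^1$. The bounds have explicit constants, hold for every $b>0$, and need weaker hypotheses. In particular they cover Laplace noise, and the bounds on the mean and variance also cover uniform noise.
\end{abstract}

\section{Introduction}

Large models are commonly trained on many machines at once, and in Federated Learning the data on these machines cannot be pooled. The task is then to solve
\begin{align}
\min_{x\in\R^d} f(x)\triangleq\frac1M\sum_{i=1}^M f_i(x),
\end{align}
where only node $i$ can evaluate $\nabla f_i$. Two well-known methods avoid averaging the local gradients. \signSGD{} with majority vote \citep{bernstein2018,bernstein2019} saves communication by voting on their signs. \medianSGD{}, the stochastic form of the method of \citet{yin2018}, resists faulty nodes by taking their coordinate-wise median.

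\citet{chen2019} observed that for odd $M$ the majority vote is the sign of the median, and that both methods therefore fail on heterogeneous data for the same reason. For instance, let $f_i(x)=(x+u_i)^2/2$ with $u=(-1,-1,2)$. The median gradient is $x-1$, so it vanishes at a point where the true gradient equals $1$. Their remedy is to let every node add independent noise of scale $b$, as in Algorithms~\ref{alg:sign} and~\ref{alg:med}.

\noindent
\begin{minipage}{0.48\textwidth}
\begin{algorithm}[H]
\caption{Noisy \signSGD{}, step $t$}\label{alg:sign}
\begin{algorithmic}[1]
\STATE $y_{t,i}\leftarrow\nabla f_i(x_t)+b\,\xi_{t,i}$
\STATE $x_{t+1}\leftarrow x_t-\delta\sign\big(\sum_{i}\sign(y_{t,i})\big)$
\end{algorithmic}
\end{algorithm}
\end{minipage}\hfill
\begin{minipage}{0.48\textwidth}
\begin{algorithm}[H]
\caption{Noisy \medianSGD{}, step $t$}\label{alg:med}
\begin{algorithmic}[1]
\STATE $y_{t,i}\leftarrow\nabla f_i(x_t)+b\,\xi_{t,i}$
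\STATE $x_{t+1}\leftarrow x_t-\delta\med\big(y_{t,1},\dots,y_{t,M}\big)$
\end{algorithmic}
\end{algorithm}
\end{minipage}
\vspace{0.4cm}

The analysis of both algorithms rests on their Theorem~4, which says that the noise pulls the median towards the mean.\footnote{Theorem numbers of \citet{chen2019} refer to the arXiv version of June 2019.} To prove it for $M=2n+1$, they write the density of the median as a sum of $M\binom{2n}{n}$ products of $M$ factors, Taylor-expand the factors, and collect powers of $b$. This is done three times, for the mean, the variance and the density. It involves a beta integral, several cancellation identities and several kinds of remainder terms.

\medskip
\noindent{\bf Our contribution.} We work with the joint density of the noise in $\R^M$, which is a single product. There the heterogeneity is just a translation by a vector whose coordinates sum to zero.
\begin{itemize}[leftmargin=*]
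\item \textbf{A short proof of the median--mean theorem.} By permutation symmetry, such a translation has no first-order effect on the median. One elementary inequality bounds what is left. This proves all of Theorem~4 of \citet{chen2019}, restated below as Theorem~\ref{thm:main}. The complete argument is Appendix~\ref{app:main}.
\item \textbf{Weaker hypotheses and explicit constants.} The proof needs neither unimodality nor pointwise differentiability of the noise density, and its constants are at most quadratic in $M$.
\item \textbf{Convergence of the noisy algorithms.} For completeness, we recover the $O(d^{3/4}/T^{1/4})$ rates of both algorithms. These deductions follow the original ones in outline.
\end{itemize}

\subsection{Related work}

\paragraph{Median-based training.} The closest work is \citet{chen2019}, and we know of no other proof of their theorem. The fact that first-order terms cancel is already in their calculation, where it is checked term by term. \citet{jin2020} point out that this calculation excludes uniform and Laplace noise. They expand the error probability of the majority vote for a stochastic sign compressor that amounts to adding uniform noise, which concerns only the sign of the median. \citet{puchkin2024} bound the bias of a Gaussian-smoothed median of means of identically distributed samples.

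\paragraph{Stochastic smoothing.} Two of our steps are borrowed from the analysis of perturbed maxima. The gradient of an expected perturbed maximum is the law of the maximizing index \citep{abernethy2014,berthet2020}, and we use the same identity for the median. The idea of proving that this law is stable by translating the noise density appears in \citet{kalai2005}. The translation inequality itself (Lemma~\ref{lem:shift}) is a classical property of functions of bounded variation.

\paragraph{Order statistics and permutation symmetry.} Inequalities for order statistics of non-identically distributed variables go back at least to \citet{sen1970}. \citet{han2024} use zero-sum cancellations to compare a randomly permuted independent sample with an iid sample from the averaged marginal. They obtain dimension-free $\chi^2$ bounds through estimates on permanents. We need only the first-order cancellation, and we use no result from either paper.

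\section{Noise and objective in the distributed setting}

Throughout, $M=2n+1$ is odd. All noise variables, including the coordinates of the vectors $\xi_{t,i}$, are independent with pdf $h_0$ and cdf $H_0$. The total variation of a function $q:\R\to\R$ is
\[
V(q)\triangleq\sup_{z_0<\dots<z_N}\ \sum_{k=1}^N|q(z_k)-q(z_{k-1})|,
\]
and it equals $\int|q'|$ when $q$ is absolutely continuous. We use the following assumptions.

\medskip
\textbf{A1:} $h_0$ is even, has variance $1$, and $\kappa_1\triangleq V(h_0)<\infty$.

\textbf{A2:} $h_0$ is absolutely continuous, and a version $h_0'$ of its derivative has $V(h_0')<\infty$. We put $\kappa_2\triangleq\max\{\kappa_1^2,V(h_0')\}$.

\textbf{A3:} $\nabla f$ is $L$-Lipschitz, $D_f\triangleq f(x_1)-\inf f<\infty$, and $|\nabla f_i(x_t)_j|\le Q$ for all $i,j,t$.

\medskip
\citet{chen2019} take $h_0$ symmetric and unimodal with variance $1$, and $h_0'$ bounded and integrable. Such an $h_0$ is Lipschitz, so A1 holds with $\kappa_1=\int|h_0'|$. For the statement about the density they also take $h_0''$ bounded and integrable. Then A2 holds with $V(h_0')=\int|h_0''|$. Assumption A3 is needed only for the algorithms.

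\medskip
\noindent\textbf{Notations}: For $x\in\R^M$, $\med(x)$ is the $(n+1)$th smallest coordinate of $x$. Medians of several vectors, and signs of vectors, are taken coordinate-wise. We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $\ell_1$, Euclidean and maximum norms, and $[M]=\{1,\dots,M\}$. Integrals without limits are over the whole space.

\section{Convergence of the perturbed median to the mean}

We now state the theorem. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $u\in\R^M$ and $b>0$, and let $\xi=(\xi_1,\dots,\xi_M)$ have iid coordinates with pdf $h_0$. Put
\[
\bar u\triangleq\frac1M\sum_{i=1}^Mu_i,\qquad \Delta\triangleq\max_i|u_i-\bar u|,\qquad m\triangleq\med(u+b\xi).
\]
(a) Under A1,
\begin{align}
|\E[m]-\bar u|&\le\frac{\kappa_1M}{2}\cdot\frac{\Delta^2}{b},\label{eq:bias}\\
\Var(m)&\le Mb^2.\label{eq:var}
\end{align}
(b) Under A1 and A2, the pdf $r_b$ of $m$ can be written as
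\begin{align}
r_b(\bar u+z)=\frac1b\,g\Big(\frac zb\Big)+\frac1b\,v\Big(\frac zb\Big),\qquad
g(z)\triangleq M\binom{2n}{n}h_0(z)H_0(z)^nH_0(-z)^n.\label{eq:split}
\end{align}
Here $g$ is the pdf of $\med(\xi)$ and is even, and the remainder $v$, which depends on $u$ and $b$, satisfies
\begin{align}
\int\frac1b\Big|v\Big(\frac zb\Big)\Big|\,dz\le\frac{\kappa_2M^2}{2}\cdot\frac{\Delta^2}{b^2}.\label{eq:tv}
\end{align}
\end{theorem}

Since $\Delta\le\max_{i,j}|u_i-u_j|$, this contains every assertion of Theorem~4 of \citet{chen2019}. Their symmetric part is the same $g$, written as a sum of $M\binom{2n}{n}$ equal terms.

The idea of the proof is to switch on the centered offsets $a_i=(u_i-\bar u)/b$ gradually, along the path $\xi+\tau a$ for $0\le\tau\le1$. The median moves with velocity $a_i$ while it sits on coordinate $i$. At $\tau=0$ that coordinate is uniformly distributed, so the mean velocity is zero. At later times the law of the sample has changed by $O(\|a\|)$, so the mean velocity is $O(\|a\|^2)$. This gives \eqref{eq:bias}. Part (b) is the same argument with the derivative placed on the noise density instead of on the median.

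\medskip
\noindent\textbf{Remark on the noise distribution:} Every bounded, even, unimodal pdf with variance $1$ satisfies A1 with $\kappa_1=2h_0(0)$. Laplace noise also satisfies A2, with $\kappa_1=\sqrt2$ and $\kappa_2=4$. Uniform noise has $\kappa_1=1/\sqrt3$ and does not satisfy A2, so we claim only part (a) for it. For these two distributions \citet{chen2019} reported only empirical evidence.

\medskip
\noindent\textbf{Remark on the number of nodes:} In the original theorem, the implied constants are allowed to depend on $M$ and $h_0$. Some dependence on $M$ is necessary in \eqref{eq:tv}, even for Gaussian noise (Appendix~\ref{app:examples}).

\section{Convergence of the two noisy algorithms}

Theorem~\ref{thm:main}, applied to each coordinate of the local gradients, yields the rates in Theorems~5 and~6 of \citet{chen2019}. The proofs are in Appendices~\ref{app:sign} and~\ref{app:med}.

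\begin{theorem}\label{thm:sign}
Assume A1--A3 and that $h_0$ is unimodal. Run Noisy \signSGD{} with $b=(Td)^{1/4}$ and $\delta=(Td)^{-1/2}$. Let $\sigma^2$ be the variance of the pdf $g$, let $s_0\triangleq2\sigma/\sqrt3$, and put
\[
\mathcal W_t\triangleq\{j\in[d]:|\nabla f(x_t)_j|\ge bs_0\},\qquad
\Psi_t\triangleq\sum_{j\in\mathcal W_t}b\,|\nabla f(x_t)_j|+\sum_{j\notin\mathcal W_t}\nabla f(x_t)_j^2 .
\]
Then
\begin{align}
\frac1T\sum_{t=1}^T\E[\Psi_t]\le4\max\{1,s_0\}\Big(D_f+2\kappa_2M^2Q^3+\frac L2\Big)\frac{d^{3/4}}{T^{1/4}}.
\end{align}
\end{theorem}

The sign method uses part (b) of Theorem~\ref{thm:main}. The median method needs only part (a), so the next result also applies to uniform noise.

\begin{theorem}\label{thm:med}
Assume A1 and A3. For all $b,\delta>0$, Noisy \medianSGD{} satisfies
\begin{align}\label{eq:medrate}
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\frac{2D_f}{T\delta}+\frac{4\kappa_1^2M^2Q^4d}{b^2}+2L\delta d\,(Q^2+Mb^2).
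\end{align}
For $b=(Td)^{1/4}$ and $\delta=(Td)^{-3/4}$ the right side is $O(d^{3/4}/T^{1/4})$.
\end{theorem}

\noindent\textbf{Remark on the step size:} The value $\delta=(Td)^{-3/4}$ is the one used in the proof of Theorem~6 of \citet{chen2019}. The statement there prints $\delta=(Td)^{-1/2}$. With that value the algorithm need not converge (Appendix~\ref{app:examples}).

\section{Conclusion and discussion}

The perturbed median approaches the mean because a permutation-invariant statistic of iid noise responds, to first order, only to the average of the offsets. Using this fact in $\R^M$ removes the order-statistic calculus from the proof. We close with two questions.

\medskip
\noindent{\bf Where is each hypothesis used?} Evenness of $h_0$ serves only to make $\med(\xi)$ symmetric. The variance gives integrability and \eqref{eq:var}. The constants $\kappa_1$ and $\kappa_2$ enter through Lemma~\ref{lem:shift}. Unimodality is used only in Theorem~\ref{thm:sign}.

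\medskip
\noindent{\bf What is the best dependence on the number of nodes?} The factors $M$ and $M^2$ come from crude comparisons of norms. We have not optimized them and do not claim that they are sharp.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $a_i\triangleq(u_i-\bar u)/b$ and $p(x)\triangleq\prod_{j=1}^Mh_0(x_j)$. Then $\xi+\tau a$ has pdf $p(x-\tau a)$, and
\begin{align}\label{eq:normal}
m=\bar u+b\med(\xi+a),\qquad\sum_ia_i=0,\qquad\|a\|_\infty=\frac\Delta b,\qquad\|a\|_1\le\frac{M\Delta}b.
\end{align}

\begin{lemma}\label{lem:shift}
Let $q(x)=\prod_{j=1}^Mq_j(x_j)$, where each $q_j$ is integrable and $V(q_j)<\infty$. For all $c\in\R^M$,
\[
\int|q(x-c)-q(x)|\,dx\le\sum_{j=1}^M|c_j|\,V(q_j)\prod_{k\ne j}\int|q_k|.
\]
\end{lemma}

\begin{proof}
Shift one coordinate at a time. By the triangle inequality and Fubini's theorem, it suffices to note that for $s=|c_j|>0$,
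\[
\int|q_j(z+s)-q_j(z)|\,dz=\int_0^s\sum_{k\in\mathbb Z}\big|q_j(z+(k+1)s)-q_j(z+ks)\big|\,dz\le s\,V(q_j).\qedhere
\]
\end{proof}

\subsection{Proof for (a)}

Let $I(x)$ be the least index $i$ with $x_i=\med(x)$. Almost surely the $\xi_i$ are distinct, so the lines $\tau\mapsto\xi_i+\tau a_i$ cross at only finitely many times. Between crossings, the continuous function $\tau\mapsto\med(\xi+\tau a)$ follows one of these lines. Hence
\begin{align}\label{eq:path}
\med(\xi+a)=\med(\xi)+\int_0^1a_{I(\xi+\tau a)}\,d\tau .
\end{align}
The variable $\med(\xi)$ is symmetric and is bounded in absolute value by $\|\xi\|$, so it has mean $0$. The index $I(\xi)$ is uniform on $[M]$, so $\int a_{I(x)}\,p(x)\,dx=\frac1M\sum_ia_i=0$. Take expectations in \eqref{eq:path}, subtract this zero, and apply Lemma~\ref{lem:shift} to $p$:
\[
\big|\E\med(\xi+a)\big|
=\Big|\int_0^1\!\!\int a_{I(x)}\big(p(x-\tau a)-p(x)\big)\,dx\,d\tau\Big|
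\le\int_0^1\|a\|_\infty\,\kappa_1\tau\|a\|_1\,d\tau
=\frac{\kappa_1}2\|a\|_\infty\|a\|_1 .
\]
By \eqref{eq:normal}, this gives \eqref{eq:bias}.

If every coordinate moves by at most $s$, so does the median. Thus $|m-\med(u)|\le b\|\xi\|$, and
\[
\Var(m)\le\E\big[(m-\med(u))^2\big]\le b^2\,\E\|\xi\|^2=Mb^2,
\]
which is \eqref{eq:var}. \hfill$\square$

\subsection{Proof for (b)}

The variable $\med(\xi+a)$ always equals one of the $\xi_i+a_i$, so it has a pdf $\rho$. The pdf of $\med(\xi)$ is the even function $g$ in \eqref{eq:split}: there are $M$ choices for the median index, $\binom{2n}n$ choices for the coordinates below it, and $1-H_0(z)=H_0(-z)$. Put $v\triangleq\rho-g$. Then \eqref{eq:split} follows from \eqref{eq:normal}, and the left side of \eqref{eq:tv} equals $\int|v|$.

Let $\phi(x)\triangleq\sign\big(v(\med(x))\big)$ and $\partial_ip(x)\triangleq h_0'(x_i)\prod_{j\ne i}h_0(x_j)$. The function $\tau\mapsto p(x-\tau a)$ is a product of absolutely continuous functions, and each $\partial_ip$ is integrable. So the fundamental theorem of calculus and Fubini's theorem give
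\[
\int|v|=\E\phi(\xi+a)-\E\phi(\xi)=\int\phi(x)\big(p(x-a)-p(x)\big)\,dx
=-\int_0^1\sum_ia_i\int\phi(x)\,\partial_ip(x-\tau a)\,dx\,d\tau .
\]
Since $\phi$ is invariant under permutations of the coordinates, $\int\phi\,\partial_ip$ does not depend on $i$. Hence $\sum_ia_i\int\phi\,\partial_ip=0$. Add this zero, use $|\phi|\le1$, and apply Lemma~\ref{lem:shift} to $\partial_ip$. In the lemma, the coefficient of $|c_j|$ is $V(h_0')$ for $j=i$ and $V(h_0)\int|h_0'|=\kappa_1^2$ for $j\ne i$, so it is at most $\kappa_2$. Therefore
\[
\int|v|\le\int_0^1\sum_i|a_i|\int\big|\partial_ip(x-\tau a)-\partial_ip(x)\big|\,dx\,d\tau
\le\int_0^1\|a\|_1\,\kappa_2\tau\|a\|_1\,d\tau=\frac{\kappa_2}2\|a\|_1^2 .
\]
By \eqref{eq:normal}, this gives \eqref{eq:tv}. \hfill$\square$

\section{Proof of Theorem \ref{thm:sign}}\label{app:sign}

Let $m_t\triangleq\med(y_{t,1},\dots,y_{t,M})$. Almost surely no coordinate of any $y_{t,i}$ is zero. The median of $M$ nonzero numbers is positive exactly when most of them are positive, so the update is $x_{t+1}=x_t-\delta\sign(m_t)$.

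Let $G(s)\triangleq\int_{-s}^sg$ for $s\ge0$. Both $h_0$ and $H_0(1-H_0)$ are nonincreasing on $[0,\infty)$. Hence so is $g$, and $G$ is concave. Also $G(0)=0$, and Chebyshev's inequality gives $G(s_0)\ge1-\sigma^2/s_0^2=1/4$. It follows that $G(s)\ge\frac14\min\{1,s/s_0\}$.

Condition on $x_t$, fix a coordinate $j$, and apply Theorem~\ref{thm:main}(b) with $u_i=\nabla f_i(x_t)_j$. Here $\bar u=\nabla f(x_t)_j$, $|\bar u|\le Q$ and $\Delta\le2Q$. Since $g$ is even,
\[
\bar u\,\E[\sign((m_t)_j)\mid x_t]=\bar u\int\sign(\bar u+bz)\big(g(z)+v(z)\big)\,dz
\ge|\bar u|\,G\Big(\frac{|\bar u|}b\Big)-\frac{2\kappa_2M^2Q^3}{b^2}.
\]
The first term on the right is at least $|\bar u|/4$ if $j\in\mathcal W_t$, and at least $\bar u^2/(4bs_0)$ otherwise. Its sum over $j$ is therefore at least $\Psi_t/(Cb)$, where $C\triangleq4\max\{1,s_0\}$. By A3,
\begin{align}\label{eq:descent}
f(x_{t+1})\le f(x_t)+\langle\nabla f(x_t),x_{t+1}-x_t\rangle+\frac L2\|x_{t+1}-x_t\|^2,
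\end{align}
so
\[
\E f(x_{t+1})\le\E f(x_t)-\frac{\delta}{Cb}\E[\Psi_t]+\frac{2\kappa_2M^2Q^3\,\delta d}{b^2}+\frac L2\delta^2d .
\]
Summing over $t$ and multiplying by $b/(T\delta)$ gives
\[
\frac1{CT}\sum_{t=1}^T\E[\Psi_t]\le D_f\,\frac b{T\delta}+2\kappa_2M^2Q^3\,\frac db+\frac L2\,b\delta d .
\]
Each of $b/(T\delta)$, $d/b$ and $b\delta d$ equals $d^{3/4}/T^{1/4}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:med}}\label{app:med}

Let $m_t$ be as in Appendix~\ref{app:sign}, and put $e_t\triangleq\E[m_t\mid x_t]-\nabla f(x_t)$. In each coordinate, use \eqref{eq:bias} with $\Delta\le2Q$, and the bound $|m|\le|\med(u)|+b\|\xi\|\le Q+b\|\xi\|$. This gives
\[
\|e_t\|^2\le\frac{4\kappa_1^2M^2Q^4d}{b^2},\qquad\E\|m_t\|^2\le2d\,(Q^2+Mb^2).
\]
Since $\langle w,w+e_t\rangle\ge\frac12\|w\|^2-\frac12\|e_t\|^2$ for every $w$, inequality \eqref{eq:descent} yields
\[
\E f(x_{t+1})\le\E f(x_t)-\frac\delta2\E\|\nabla f(x_t)\|^2+\frac\delta2\E\|e_t\|^2+L\delta^2d\,(Q^2+Mb^2).
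\]
Summing over $t$ and multiplying by $2/(T\delta)$ proves \eqref{eq:medrate}. For the stated parameters we have $b\ge1$, and each of $1/(T\delta)$, $d/b$ and $\delta db^2$ equals $d^{3/4}/T^{1/4}$. \hfill$\square$

\section{Examples for the remarks}\label{app:examples}

Neither example is used in the proofs above. In both, the noise is standard Gaussian.

\subsection{Dependence on the number of nodes}

Let $M=3k$ with $k$ odd, and let $u$ have $2k$ entries equal to $-1$ and $k$ entries equal to $2$. Then $\bar u=0$ and $\Delta=2$. The expected fraction of negative coordinates of $u+b\xi$ is
\[
\tfrac23H_0(1/b)+\tfrac13H_0(-2/b)=\tfrac12+\tfrac13\big(2H_0(1/b)-H_0(0)-H_0(2/b)\big)>\tfrac12,
\]
because $H_0$ is strictly concave on $[0,\infty)$. For fixed $b$, the law of large numbers gives $\mathbb P(m<0)\to1$ as $k\to\infty$. Since $g$ is even, $\int_{-\infty}^0v\to\frac12$. This holds for arbitrarily large $b$, so no bound $\int|v|\le C\Delta^2/b^2$ can hold with $C$ independent of $M$.

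\subsection{Step size of Noisy \medianSGD{}}

Let $M=d=1$, $f(x)=-\cos x$, $b=T^{1/4}$ and $\delta=T^{-1/2}$. Then $x_{t+1}=x_t-\delta\sin x_t-\sqrt\delta\,\xi_{t,1}$. Uniformly in $x_t$,
\begin{align*}
\E[\cos2x_{t+1}\mid x_t]&=e^{-2\delta}\cos(2x_t-2\delta\sin x_t)\\
&=\cos2x_t+\delta\,(2\sin x_t\sin2x_t-2\cos2x_t)+O(\delta^2)\\
&\le\cos2x_t+\delta\,(8\sin^2x_t-2)+O(\delta^2).
\end{align*}
Taking expectations, summing over $t$ and dividing by $8T\delta$ gives $\frac1T\sum_{t=1}^T\E[f'(x_t)^2]\ge\frac14-O(T^{-1/2})$.

\end{document}
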